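# Sublinear-Time Algorithms and Lower Bounds for Symmetric Systems with Bounded ∞-Norm Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Li and Peng showed that one coordinate of the solution of a non-singular diagonally dominant system $Sz=b$ can be estimated with a number of queries that depends only on the accuracy and on $\kappa_\infty(S)=\|S\|_\infty\|S^{-1}\|_\infty$. We ask whether dominance can be dropped when $S$ is symmetric. It can if $S$ has bounded degree or is known in advance. We prove that in general it cannot, even for positive definite matrices with spectral condition number at most $2$.

For every large constant $\kappa$, systems with $\kappa_\infty\le\kappa$ require $\exp((\log n)^{1-O(1/\kappa)})$ queries. For $\kappa=(\log\log n)^{1+\eta}$ with any fixed $\eta>0$, they require $n^{\Omega(1)}$ queries. Both bounds already hold for *verifying* one coordinate of a proposed solution. For verification we give an algorithm with $\exp((\log n)^{1-\Omega(1/\kappa)})$ queries on all symmetric matrices. Its complexity is therefore $\exp((\log n)^{1-\Theta(1/\kappa)})$, and it passes from subpolynomial to polynomial at $\kappa=(\log\log n)^{1\pm o(1)}$.

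## 1 Introduction

Many applications of a linear system $Sz=b$ need only a few coordinates of its solution $z^*$. Examples are effective resistances, PageRank scores and equilibrium opinions in social networks. Andoni, Krauthgamer and Pogrow [AKP19] showed that one coordinate can be estimated in polylogarithmic time if $S$ is symmetric, diagonally dominant (DD) and well conditioned. They also showed that a small spectral condition number $\kappa_2$ is not enough by itself: some sparse positive definite matrices with $\kappa_2\le3$ require $n^{\Omega(1)}$ probes into $b$.

Feng, Li and Peng [FLP25] measured conditioning in the norm in which the error is measured. For non-singular DD matrices, their algorithm achieves error $\varepsilon\|z^*\|_\infty$ with $O(\kappa_\infty^3\varepsilon^{-5}\log(\kappa_\infty/\varepsilon))$ queries. Neither the dimension nor the sparsity appears in this bound. It raises the following question.

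> *Once $\kappa_\infty(S)$ is bounded, is diagonal dominance still needed?*

The question is of interest for symmetric $S$, since with row access even a permutation matrix takes $\Omega(n)$ queries. For symmetric $S$ there is good reason to expect that dominance is not needed.

- If $S$ is known, sampling from row $u$ of $|S^{-1}|$ estimates $z^*_u$ with $O(\kappa_\infty^2/\varepsilon^2)$ probes into $b$. In particular, the hard matrices of [AKP19] have $\kappa_\infty=n^{\Omega(1)}$.
- If $S$ has bounded degree, a ball of constant radius determines the answer (Proposition 1.4).

We show that dominance is needed nevertheless, and that without it the cost is close to polynomial in $n$. We also determine the form of this cost for the task of checking a proposed solution.

### 1.1 Main results

**The problem and computational model.** We regard $S$ as a weighted graph on $[n]$ and write $d^{\rm out}_v=\sum_{v'\ne v}|S_{vv'}|$. Access to the input is as in [FLP25].

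**Definition 1.1 ($(S,b)$-oracle).** The oracle answers three kinds of queries at unit cost.

1. A *vertex query* at $v$ reports its number of neighbors, $d^{\rm out}_v$, $S_{vv}$ and $b_v$.
2. A *neighbor query* $(v,i)$ reports the $i$-th neighbor $v'$ of $v$. We let it report $S_{vv'}$ too.
3. A *random walk query* at $v$ reports a neighbor $v'$ drawn with probability $|S_{vv'}|/d^{\rm out}_v$, together with $S_{vv'}$.

Let $\mathcal M_\kappa$ be the class of non-singular symmetric matrices with $\kappa_\infty\le\kappa$. We consider two tasks for a given vertex $u$ and error $\varepsilon\in(0,1)$, each with success probability $2/3$.

- **Solving.** Output $z_u$ with $|z_u-z_u^*|\le\varepsilon\|z^*\|_\infty$.
- **Verifying.** Given also query access to a vector $x$, accept if $x=z^*$ and reject if $|x_u-z_u^*|>\varepsilon\|x\|_\infty$.

The algorithm is told $n$, $\kappa$, $\varepsilon$ and the $\infty$-norms of $S$, $b$ and $x$. The lower bound of [FLP25] is also of the verification type, as it separates $z^*=0$ from $z_u^*=\Omega(1)$.

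#### 1.1.1 Algorithmic results

A *short walk* stops with probability $1/2$ before each step, and otherwise makes a random walk query. It also stops at an isolated vertex. Let $\phi_U(u)$ be the probability that a short walk from $u$ visits the set $U$, counting its starting point. Our first result says that a set which such walks rarely find cannot carry much of row $u$ of $S^{-1}$.

**Theorem 1.2.** *Let $S\in\mathcal M_\kappa$, $\tau=1/(24\kappa)$ and $\theta=\tau/(\log 4n)^{1-\tau}$. For all $u\in[n]$ and $U\subseteq[n]$,*
$$\sum_{v\in U}|(S^{-1})_{uv}|\le\frac{27\kappa}{\|S\|_\infty}\,\phi_U(u)^{\theta}.$$

What matters is that $\theta$ is much larger than $1/\log n$. This gives a subpolynomial algorithm with no assumption on dominance, signs or sparsity.

**Theorem 1.3.** *Verification on $\mathcal M_\kappa$ can be done with*
$$\exp\Big(O\big(\kappa\log(2\kappa/\varepsilon)\cdot(\log 4n)^{1-1/(24\kappa)}\big)\Big)$$
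*queries and time. For constant $\varepsilon$, this is $n^{o(1)}$ whenever $\kappa\le\frac{\log\log n}{50\log\log\log n}$.*

For comparison, we record what a standard cutoff argument gives for sparse matrices.

**Proposition 1.4.** *If $S\in\mathcal M_\kappa$ has maximum degree $\Delta\ge2$, then solving can be done deterministically with $\Delta^{O(\kappa\log(2/\varepsilon))}$ queries.*

#### 1.1.2 Lower bound

The next theorem answers the question above.

**Theorem 1.5.** *There are absolute constants $C,c,\varepsilon_0>0$ such that every algorithm that solves or verifies with error $\varepsilon_0$ on $\mathcal M_\kappa$ obeys the following bounds.*

1. *If $\kappa\ge C$ and $n\ge e^{\kappa^2}$, it makes at least $\exp\big(\frac{c}{\log\kappa}(\log n)^{1-C/\kappa}\big)$ queries.*
2. *If $\kappa=(\log\log n)^{1+\eta}$ for a fixed $\eta\in(0,1]$ and $n$ is large, it makes at least $n^{c\eta}$ queries.*

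*This holds even when $S$ is positive definite with unit diagonal and $\kappa_2(S)\le2$, and $b\in\{0,\pm1\}^n$.*

By Theorems 1.3 and 1.5, verification with error $\varepsilon_0$ has complexity
$$\exp\big((\log n)^{1-\Theta(1/\kappa)}\big)$$
for every large constant $\kappa$. In particular, $\tau=\Theta(1/\kappa)$ is the right order in Theorem 1.2.

For solving, Theorem 1.5 rules out every bound of the form $f(\kappa_\infty,\varepsilon)\,\mathrm{polylog}(n)$. Since $\Delta\le n$, it also shows that the polynomial dependence on $\Delta$ in Proposition 1.4 is nearly necessary. We do not determine whether solving dense systems with constant $\kappa$ takes $n^{o(1)}$ or $n^{\Omega(1)}$ queries.

**Comparison to [AKP19].** Their polynomial lower bound uses a known, sparse matrix with $\kappa_\infty=n^{\Omega(1)}$. Theorem 1.5 lowers the condition number to $(\log\log n)^{1+\eta}$, which is essentially optimal for verification. Our matrices are unknown and have large degree. As explained above, both features are necessary.

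**Comparison to [FLP25].** Their hard instances are DD, and the resulting bound is at most linear in $\kappa_\infty$. Ours grows with $n$ while $\kappa_\infty$ stays fixed, which their algorithm shows to be impossible for DD matrices.

### 1.2 Technical overview

**Algorithm overview.** The verifier runs short walks from $u$ and tests the equations it meets. The work lies in Theorem 1.2.

The Combes–Thomas method [CT73] proves decay of $S^{-1}$ by conjugating $S$ with a slowly varying weight. Our weight $\phi_U^{-\alpha}$ is not slowly varying, because $\phi_U$ can drop by a huge factor along one edge. We therefore introduce a second weight, with a parameter $\beta$. It moves from the Euclidean norm at $\beta=1/2$ to a norm concentrated around $u$ at $\beta=0$. We need invertibility at $\beta\approx1/\log n$, with $\alpha$ as large as possible.

We alternate two moves. A perturbation step in the style of Sneiberg [Sne74] multiplies $\alpha$ by $1+\tau$ and doubles our bound on the inverse. An interpolation step halves both parameters and restores the bound. After $\log_2\log n$ rounds, $\alpha/\beta$ has grown by a factor $(\log n)^{\tau}$.

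**Proof overview of the lower bound.** We first build a weighted acyclic graph, with weight matrix $T$, that carries a unit signal over a long distance while $\|(I-T)^{-1}\|_\infty$ stays bounded. A path will not do, since this norm then grows with its length.

Instead we take a circuit computing $s$ prefix sums and lengthen it by chaining copies. We then apply one step of the Newton–Schulz iteration $B\mapsto2B-BDB$ [Sch33], where $D=B^{-1}$ is the difference matrix. The step leaves the computed map unchanged, but its derivative vanishes, so signals originating inside the circuit cancel. This lets us reset the norm, at the price of an $O(1/s)$ fraction of the distance per round. Depth $H$ then yields distance $H^{1-O(1/s)}$ with norm $O(s)$.

The circuit has shortcuts if edges may be traversed backwards, and a symmetric matrix allows that. So we plant the circuit inside a much larger signed graph whose other contributions cancel exactly. A forward step stays on the planted copy with probability $1/q$. A backward step does so with probability exponentially small in the depth that the edge spans. This needs only $n=e^{O(H)}$ vertices when $q$ and $s$ are constant.

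### 1.3 Other related work

Kwok, Wei and Yang [KWY25] give sublinear solvers for row- and column-DD systems in terms of a $p$-norm gap. For a single entry of $f(A)$, Montanaro and Shao [MS23] prove classical lower bounds exponential in the approximate degree of $f$. Cifuentes et al. [CWS+24] show that an entry of $A^{-1}$ is classically easy when $\|A\|_1$ and the condition number are constant. Theorem 1.5 shows that a dense right-hand side behaves very differently. Recent lower bounds in the matrix–vector model [DEM26, CEM+26] concern a different oracle and Euclidean error.

Decay estimates for inverses go back to [CT73, DMS84] and are stated in terms of distance. That is uninformative for dense matrices, where all distances may equal one.

## 2 Preliminaries

Logarithms are natural. For a matrix $W$, we write $\|W\|_\infty$ and $\|W\|_1$ for its largest absolute row and column sums, so that $\|W\|_2^2\le\|W\|_1\|W\|_\infty$. The absolute value $|W|$, powers of vectors and inequalities between vectors are all entrywise.

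**Lemma 2.1 (Schur test).** *Let $W$ be symmetric, and let $f,g>0$ satisfy $|W|f\le c_1f$ and $|W|g\le c_2g$. Then $\|ZWZ^{-1}\|_2\le\sqrt{c_1c_2}$ for $Z=\mathrm{diag}(\sqrt{f/g})$.*

*Proof.* By Cauchy–Schwarz,
$$|x^\top ZWZ^{-1}y|^2\le\Big(\sum_{i,j}|W_{ij}|\,x_i^2\frac{g_j}{g_i}\Big)\Big(\sum_{i,j}|W_{ij}|\,y_j^2\frac{f_i}{f_j}\Big)\le c_1c_2\|x\|_2^2\|y\|_2^2.\qquad\square$$

We use two standard facts about an entire matrix-valued function $F$.

- *Cauchy's estimate.* If $\|F\|_2\le c$ on the disc of radius $r$ around $\zeta$, then $\|F'(\zeta)\|_2\le c/r$.
- *Three lines theorem.* Suppose $F$ is bounded on the strip $0\le\mathrm{Re}\,\zeta\le1$, with norm at most $c_0$ and $c_1$ on the two boundary lines. Then $\|F(1/2)\|_2\le\sqrt{c_0c_1}$.

## 3 The Algorithms for Symmetric Systems

Theorem 1.2 and Proposition 1.4 are proved in Appendix A. Here we derive the verifier.

If $\|b\|_\infty>\|S\|_\infty\|x\|_\infty$, then $x\neq z^*$ and we reject. Otherwise, if $x=0$ then $b=0$ and we accept. In the remaining case we rescale so that $\|S\|_\infty=\|x\|_\infty=1$. The residual $r=b-Sx$ then satisfies $\|r\|_\infty\le2$.

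> **Algorithm 1: Verify$(u,\kappa,\varepsilon)$**
>
> 1. Set $\gamma=\varepsilon/(2\kappa)$ and $t=\lceil3(108\kappa/\varepsilon)^{1/\theta}\rceil$.
> 2. Run $t$ independent short walks from $u$, halting after $20t$ visits in total.
> 3. At each visited vertex $v$, draw $O(\gamma^{-2}\log t)$ neighbors $v'$ by random walk queries. Let $\hat r_v$ be the average of $b_v-S_{vv}x_v-d^{\rm out}_v\,\mathrm{sgn}(S_{vv'})\,x_{v'}$. The last term is omitted if $v$ is isolated.
> 4. Reject if some $|\hat r_v|\ge\gamma/2$. Otherwise accept.

**Proof of Theorem 1.3.** Each sample in Step 3 has mean $r_v$ and lies in an interval of length at most $2$. By Hoeffding's inequality, all estimates have error below $\gamma/2$ with probability at least $9/10$. If $x=z^*$, the algorithm accepts on this event.

Now suppose $|x_u-z_u^*|>\varepsilon$, and let $U=\{v:|r_v|>\gamma\}$. Since $z^*-x=S^{-1}r$, Theorem 1.2 gives
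$$\varepsilon<\kappa\gamma+54\kappa\,\phi_U(u)^\theta .$$
Hence $\phi_U(u)\ge3/t$, and $t$ complete walks all miss $U$ with probability at most $e^{-3}$. They make at most $2t$ visits in expectation, so they are cut short with probability at most $1/10$. The algorithm therefore rejects with probability at least $3/4$.

The cost is $O(t\gamma^{-2}\log t)$, which is the stated bound. For the last claim, the assumption on $\kappa$ gives $(\log n)^{1/(24\kappa)}\ge(\log\log n)^2$. $\square$

## 4 The Lower Bound

A *circuit* is a directed acyclic graph with non-zero real edge weights. We call its vertices *nodes*. We write $T$ for its weight matrix and $G=(I-T)^{-1}$. For a function $h$ on nodes and an edge $e=(a,a')$, let $\partial_eh=h(a')-h(a)$.

**Lemma 4.1.** *There is an absolute integer constant $C_0$ with the following property. For all integers $s\ge16$ and $H\ge2s$, there is a circuit with at most $H^2$ nodes, each of total degree between $1$ and $6$, and with distinct nodes $a_{\rm in},a_{\rm out}$, such that:*

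1. *$\|T\|_\infty,\|T\|_1\le C_0$ and $\|G\|_\infty\le C_0s$.*
2. *$G(a_{\rm in},a_{\rm out})=1$, and $|G(a,a_{\rm out})|\le1$ for all $a$.*
3. *There are a depth function $h$ with values in $\{0,\dots,H\}$ and a real progress function $p$ such that every edge satisfies*
$$\partial_eh\ge1,\qquad-(1+\partial_eh)\le\partial_ep\le1,$$
*and $p(a_{\rm out})-p(a_{\rm in})\ge P:=H^{1-5/s}/60$.*

Fix such a circuit and an integer $q\ge2$. Put $m=q^{2H}$ and $\lambda=16C_0^5q^2s$. We construct the matrix in four steps.

**Cells.** Each node $a$ becomes a *cell* $V_a$ of vertices of *type* $a$, containing a *core* $V_a^*$. Their sizes are
$$|V_a|=64m^2q^{H+1}\lambda^{h(a)},\qquad|V_a^*|=64m(q\lambda)^{h(a)}.$$

**Signs.** A vertex $v\in V_a$ has a sign $\chi_e(v)$ for each circuit edge $e$ at $a$. On the core all signs are $+1$. The other vertices are arranged in *groups* of $64$, and each group contains every sign pattern equally often.

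**Parts.** For an edge $e=(a,a')$, let $m_e=mq^{H-h(a')}$. Split $V_a$ into $m_e$ equal parts $V_{a,e,j}$, where $0\le j<m_e$, without breaking any group. Split $V_{a'}$ in the same way. All parts have size divisible by $64m$, and
$$|V_{a',e,j}|=q\,|V^*_{a'}|,\qquad|V_{a,e,j}|=q^{1+\partial_eh}\,|V_a^*|.\tag{1}$$

In each cell, part $0$ consists of the core and some groups. We use disjoint sets of groups for different edges, which is possible because a part is at most a $1/m$ fraction of its cell. Call a vertex *marked* if it lies in part $0$ for some edge. At most a $6/m$ fraction of a cell is marked.

For each $e$, deal the remaining groups to parts $1,\dots,m_e-1$ in rotation, marked groups first. Each of these parts then has a marked fraction of at most $\frac6m\cdot\frac{m_e}{m_e-1}+\frac1m\le\frac{13}m$.

**The matrix.** Let $\xi_{a,e,j}$ be the vector equal to $\chi_e$ on $V_{a,e,j}$ and zero elsewhere. Define
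$$A=\sum_{e=(a,a')}\ \sum_{j=0}^{m_e-1}\frac{q\,T_{aa'}}{|V_{a',e,j}|}\ \xi_{a,e,j}\,\xi_{a',e,j}^\top,\qquad S=I-A-A^\top.$$
Thus each part is joined completely to the *opposite* part, which has the same $e$ and $j$. Let $f$ be the indicator vector of $V^*_{a_{\rm out}}$, and fix $u\in V^*_{a_{\rm in}}$.

**Lemma 4.2.** *For an absolute constant $C_1\ge1$, the matrix $S$ has dimension at most $(qs)^{C_1H}$ and satisfies $\kappa_\infty(S)\le C_1q^2s$. Its eigenvalues lie in $[2/3,4/3]$. Moreover, $(S^{-1}f)_u\ge1/2$ and $\|S^{-1}f\|_\infty\le C_0+2$. The bounds on $\kappa_\infty$ and the eigenvalues survive padding $S$ with an identity block.*

We now form two random instances. Pad $S$ to dimension $n$ with at least one isolated vertex, each with diagonal entry $1$. Let $b^0$ be the indicator vector of the padding. Let $\Xi$ be a diagonal matrix of independent uniform signs. Both instances use the matrix $\Xi S\Xi$. Their right-hand sides are $b^0$ and $b^1=b^0+\Xi f$.

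Vertex labels are a uniformly random permutation. Each vertex has one neighbor list for each circuit edge at its type, in an independent uniformly random order. The oracle uses the concatenation of these lists in a fixed order.

**Lemma 4.3.** *On the instance with right-hand side $b^0$, an algorithm that is given $u$ and makes at most $q^P/10$ queries sees a vertex of $V^*_{a_{\rm out}}$ with probability less than $1/3$.*

The three lemmas are proved in Appendix B.

**Proof of Theorem 1.5.** For $b^0$ the solution is $b^0$ itself, so $z_u^*=0$. For $b^1$ we have $|z_u^*|\ge1/2$. In both cases $\|b\|_\infty=1$ and $\|z^*\|_\infty\le C_0+2$. Take $\varepsilon_0=1/(5C_0+10)$. A solver then distinguishes the two instances with probability $2/3$, and so does a verifier run with $x=b^0$.

The two executions coincide until a vertex of $V^*_{a_{\rm out}}$ is seen. By Lemma 4.3, more than $q^P/10$ queries are needed. This is at least $q^{P/2}$ once $s$ exceeds an absolute constant.

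It remains to choose parameters. Suppose $C_1q^2s\le\kappa$ and $\log n\ge\kappa^2$, and take $H=\lfloor\log n/(2C_1\log(qs))\rfloor$. Then $2s\le H\le\log n$, and the construction has at most $\sqrt n$ vertices before padding. The logarithm of the number of queries is
$$\Omega\Big(\frac{\log q}{\log(qs)}\,(\log n)^{1-5/s}\Big).$$
For part 1, choose $q=2$ and $s=\lfloor\kappa/(4C_1)\rfloor$. For part 2, choose $s=\lceil\log\log n\rceil$ and $q=\lceil s^{\eta/3}\rceil$. Then $(\log n)^{5/s}\le e^5$ and $\log q/\log(qs)\ge\eta/4$. $\square$

The lower bound also holds if the oracle reports arbitrary entries of $S$; see Remark B.1.

## A Omitted Proofs for Algorithms

In this appendix we scale $S$ so that $\|S\|_\infty=1$ and $\|S^{-1}\|_\infty\le\kappa$.

### A.1 Proof of Theorem 1.2

**Two weights.** Conditioning on the first step of the walk gives
$$\sum_{v'\ne v}|S_{vv'}|\,\phi_U(v')\le2d^{\rm out}_v\,\phi_U(v),$$
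so $|S|\phi_U\le2\phi_U$. For $\iota\in(0,1)$, let $\varphi=\iota\mathbf1+(1-\iota)\phi_U$. Then $0<\varphi\le1$, $\varphi=1$ on $U$, and $|S|\varphi\le2\varphi$.

The second weight comes from the iteration of Rubio de Francia [RdF84]. Let
$$K=\frac{|S|}4+\frac{|S^{-1}|}{4\kappa},\qquad w=\sum_{i\ge0}K^i\Big(e_u+\frac1n\mathbf1\Big).$$
By symmetry $\|K\|_1\le1/2$, and clearly $Kw\le w$. Therefore
$$w_u\ge1,\qquad w\ge\tfrac1n\mathbf1,\qquad\|w\|_1\le4,\qquad|S|w\le4w,\qquad|S^{-1}|w\le4\kappa w.$$

**An analytic family.** For $\alpha,\beta\in\mathbb C$, put
$$Z_{\alpha,\beta}=\mathrm{diag}\big(\varphi^{-\alpha}w^{1/2-\beta}\big),\qquad S_{\alpha,\beta}=Z_{\alpha,\beta}\,S\,Z_{\alpha,\beta}^{-1}.$$
Both $S_{\alpha,\beta}$ and its inverse are entire in $(\alpha,\beta)$. Their spectral norms depend only on the real parts of the parameters, because the imaginary parts act by unitary conjugation.

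Let $\alpha,\beta\in[0,1/2]$. The rows of $|S|$ sum to at most $1$, so Hölder's inequality gives $|S|w^{1-2\beta}\le4^{1-2\beta}w^{1-2\beta}$ and $|S|\varphi^{2\alpha}\le2\varphi^{2\alpha}$. The first of these also holds for $|S^{-1}|/\kappa$. Lemma 2.1 yields
$$\|S_{\alpha,\beta}\|_2\le3,\qquad\|S_{\alpha,1/2}\|_2\le\sqrt2,\qquad\|S_{0,0}^{-1}\|_2\le2\kappa.\tag{2}$$
Since $S_{-\alpha,1/2}=S_{\alpha,1/2}^\top$, the middle bound holds whenever $|\mathrm{Re}\,\alpha|\le1/2$.

**Claim A.1.** *For $k\ge0$, let $\alpha_k=2\tau\big(\frac{1+\tau}2\big)^k$ and $\beta_k=2^{-k-1}$. Then $\|S_{\alpha_k,\beta_k}^{-1}\|_2\le8\kappa$.*

*Proof.* We have $S_{0,1/2}=S$, whose least singular value is at least $1/\kappa$. Cauchy's estimate with radius $1/4$ gives
$$\|S_{\alpha_0,1/2}-S\|_2\le4\sqrt2\,\alpha_0\le1/(2\kappa).$$
This proves the case $k=0$.

Assume the claim for $(\alpha,\beta)=(\alpha_k,\beta_k)$. Apply the three lines theorem to $\zeta\mapsto S_{\zeta\alpha,\zeta\beta}^{-1}$. With (2), it gives
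$$\|S_{\alpha/2,\beta/2}^{-1}\|_2\le\sqrt{2\kappa\cdot8\kappa}=4\kappa.$$
For $a\in[\alpha/2,(1+\tau)\alpha/2]$, the disc of radius $\alpha/2$ around $a$ lies in the strip $0\le\mathrm{Re}\,\zeta\le1/2$. By (2) and Cauchy's estimate, $\|\frac{d}{da}S_{a,\beta/2}\|_2\le6/\alpha$ on this interval. Hence
$$\|S_{\alpha_{k+1},\beta_{k+1}}-S_{\alpha/2,\beta/2}\|_2\le3\tau=\frac1{8\kappa}.$$
So the least singular value of $S_{\alpha_{k+1},\beta_{k+1}}$ is at least $\frac1{4\kappa}-\frac1{8\kappa}=\frac1{8\kappa}$. $\square$

**Conclusion.** Let $L=\log4n$ and choose $k$ with $L\le2^k<2L$. Since $1+\tau\ge2^\tau$, we have $\alpha_k\ge\tau L^{\tau-1}=\theta$. Also $2\beta_k\le1/L$, so $w_v^{-2\beta_k}\le n^{1/L}\le e$ for all $v$.

Let $y_v=\mathrm{sgn}((S^{-1})_{uv})$ for $v\in U$, and $y_v=0$ otherwise. Write $Z=Z_{\alpha_k,\beta_k}$. Using $w_u\ge1$, Claim A.1, and $\varphi=1$ on $U$, we obtain
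$$\varphi_u^{-\theta}\sum_{v\in U}|(S^{-1})_{uv}|\le\|ZS^{-1}y\|_2\le8\kappa\|Zy\|_2\le8\kappa\Big(\sum_vw_v^{1-2\beta_k}\Big)^{1/2}\le8\kappa\sqrt{4e}\le27\kappa.$$
Letting $\iota\to0$ proves the theorem. $\square$

### A.2 Proof of Proposition 1.4

Let $R=\lceil2\kappa\rceil$. Suppose $S\psi$ vanishes on the ball of radius $R$ around $v$, and let $\mu$ be the maximum of $|\psi|$ on that ball. Put $\omega_i=\max\{0,1-\mathrm{dist}(v,i)/R\}$. For every $i$,
$$(S(\omega\psi))_i=\omega_i(S\psi)_i+\sum_jS_{ij}(\omega_j-\omega_i)\psi_j.$$
The first term is zero, and only vertices $j$ in the ball contribute to the sum. Hence $\|S(\omega\psi)\|_\infty\le\mu/R$, and $|\psi_v|\le\kappa\mu/R\le\mu/2$.

The algorithm reads all equations within distance $kR$ of $u$, where $k=\lceil\log_2(2/\varepsilon)\rceil$. It finds a solution $x$ of these equations with least $\infty$-norm, and outputs $x_u$. Then $\psi=x-z^*$ has norm at most $2\|z^*\|_\infty$. Applying the inequality above $k$ times gives $|\psi_u|\le\varepsilon\|z^*\|_\infty$. $\square$

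## B Omitted Proofs for Lower Bound

### B.1 Proof of Lemma 4.1

Feeding a row vector $x$ into a circuit produces the *signal* $xG$. Its *mass* is $\|xG\|_1$.

Let $B$ be the $s\times s$ matrix with $B_{ij}=\mathbf1[i\le j]$. Its inverse $D$ has $D_{ii}=1$, $D_{i,i+1}=-1$, and no other non-zero entries. In particular $\|x\|_1\le2\|xB\|_1$. A *prefix circuit* has inputs $X_1,\dots,X_s$ without in-edges and outputs $Y_1,\dots,Y_s$ without out-edges, such that $G(X_i,Y_j)=B_{ij}$. For a node $a$ of such a circuit, let
$$\mu_a=\sum_{a'}|G(a,a')|,\qquad\zeta_a=\max_j|G(a,Y_j)|.$$

Put $M=80$, $\Lambda=81M^2$, $d_k=(20(1-3/s))^k$ and $\ell_k=(20(1+8/s))^k$. We construct prefix circuits $\mathcal C_k$, with real functions $p$ and $h$, that satisfy the following invariants.

- **(I1)** Feeding any $x$ at the inputs produces mass at most $4\|xB\|_1$.
- **(I2)** Every node has $\zeta_a\le1$ and $\mu_a+\Lambda s\zeta_a\le(\Lambda+4)s$.
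- **(I3)** Every edge has $\partial_ep\le1$ and $\partial_eh\ge\max\{1,-\partial_ep\}$. Moreover $0\le h\le(s+8)\ell_k$, and
$$p(X_i)=id_k,\quad p(Y_i)=(i-2)d_k,\quad h(X_i)=i\ell_k,\quad h(Y_i)=(i+8)\ell_k.$$

**The base circuit.** $\mathcal C_0$ consists of a path $a_1\to\dots\to a_s$ and edges $X_i\to a_i\to Y_i$, all of weight $1$. An input $x$ produces mass $\|x\|_1+2\|xB\|_1$, which gives (I1). Also $\mu_a\le2s+1$ and $\zeta_a\le1$, which gives (I2). For (I3), take $p(a_i)=i$ and $h(a_i)=i+1$.

**Lanes.** A *lane* consists of copies $t=0,\dots,19$ of $\mathcal C_k$. An edge of weight $1$ links $Y_s$ of each copy to $X_1$ of the next. Give the $j$-th input and the $j$-th output of copy $t$ the number $ts+j$. The lane then computes prefix sums of length $20s$. The input and output numbered $20i$ are its $i$-th *taps*.

Suppose $x\in\mathbb R^s$ is fed at the input taps. The output numbered $r$ carries $(xB)_{\lfloor r/20\rfloor}$, read as $0$ for $r<20$. In particular the output taps emit $xB$. Applying (I1) to each copy shows that
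$$\text{the mass in the lane is at most }80\|xB\|_1.\tag{3}$$

**The Newton–Schulz step.** $\mathcal C_{k+1}$ has new inputs $X_i$, new outputs $Y_i$, and two lanes. Lane $\sigma\in\{0,1\}$ has taps $X_i^\sigma$ and $Y_i^\sigma$. We add the following edges.

| Edge | Weight |
|---|---|
| $X_i\to X_i^0$ | $1/M$ |
| $Y_i^0\to Y_i$ | $M$ |
| $X_i\to X_i^1$ | $M$ |
| $Y_i^1\to Y_i$ | $1/M$ |
| $Y_i^0\to X_j^1$ whenever $D_{ij}\ne0$ | $-M^2D_{ij}$ |

*Proof of (I1).* On input $x$, lane $0$ receives $x/M$ and emits $xB/M$. Lane $1$ receives $Mx-M^2(xB/M)D=0$. So the output is $xB$, and $\mathcal C_{k+1}$ is a prefix circuit. By (3), the total mass is at most
$$\|x\|_1+80\|xB\|_1/M+\|xB\|_1\le4\|xB\|_1.$$

*Proof of (I2).* The new inputs and outputs have $\mu_a\le4s$ and $\zeta_a=1$. Any other node $a$ lies in a copy of $\mathcal C_k$, where it has values $\mu$ and $\zeta$. Feed a unit at $a$. Each later copy in the same lane receives a value of magnitude at most $\zeta$ at its first input. By (I1), this lane has mass at most $\mu+76s\zeta$. Its taps emit a vector $y$ with $\|y\|_\infty\le\zeta$.

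- If $a$ is in lane $1$, the output is $y/M$. The new values satisfy $\mu'\le\mu+77s\zeta$ and $\zeta'\le\zeta/M$.
- If $a$ is in lane $0$, then lane $1$ receives $-M^2yD$ and emits $-M^2y$. The output is $My-My=0$. By (3), $\mu'\le\mu+(76+80M^2)s\zeta$, and $\zeta'=0$.

In both cases $\zeta'\le\zeta$ and $\mu'+\Lambda s\zeta'\le\mu+\Lambda s\zeta$.

*Proof of (I3).* Write $d,\ell$ for $d_k,\ell_k$, and $d',\ell'$ for $d_{k+1},\ell_{k+1}$. On copy $t$ of a lane, add $t(s-3)d$ to $p$ and $t(s+8)\ell$ to $h$. Each link then has $\partial p=0$ and $\partial h=\ell$. On the whole lane, $0\le h\le s\ell'$.

Let $20i=ts+j$ with $1\le j\le s$. At the $i$-th input tap,
$$p-id'=3jd/s,\qquad h-i\ell'=-8j\ell/s.$$
At the $i$-th output tap, $p$ is smaller by $2d$ and $h$ is larger by $8\ell$. Since $s\ge16$, both taps satisfy $|p-id'|\le3d\le0.2d'$ and $|h-i\ell'|\le8\ell\le0.4\ell'$.

Now add $(-0.2d',\,2.5\ell')$ to $(p,h)$ on lane $0$, and $(-1.6d',\,5.5\ell')$ on lane $1$. Give the new inputs and outputs the values prescribed by (I3). The result is as follows.

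| Node | $p/d'-i$ | $h/\ell'-i$ |
|---|---|---|
| $X_i$ | $0$ | $0$ |
| $X_i^0,\ Y_i^0$ | in $[-0.4,\,0]$ | in $[2.1,\,2.9]$ |
| $X_i^1,\ Y_i^1$ | in $[-1.8,\,-1.4]$ | in $[5.1,\,5.9]$ |
| $Y_i$ | $-2$ | $8$ |

Every edge of the Newton–Schulz step, including $Y_i^0\to X_{i+1}^1$, has $-2d'\le\partial p\le0$ and $\partial h\ge2\ell'$. Since $\ell'\ge d'\ge1$, (I3) follows.

**Choosing $k$.** Take the largest $k$ with $(s+8)\ell_k\le H$. Set $a_{\rm in}=X_1$, $a_{\rm out}=Y_s$ and $C_0=\Lambda+4$.

The circuit has at most $3s\cdot41^k\le H^2$ nodes. Nodes of the base paths have degree at most $4$. An input or output gets at most two edges when it is created, at most four in the next round, and none later. All weights have magnitude at most $M^2$. With (I2), this proves the degree bound and parts 1 and 2.

Replacing $h$ by $\lfloor h\rfloor$ turns (I3) into the edge conditions of part 3. Finally, $(s+8)\ell_k>H/30$ and $20^k\le H$, so
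$$\frac{d_k}{\ell_k}=\Big(1+\frac{11}{s-3}\Big)^{-k}\ge e^{-14k/s}\ge H^{-5/s}.$$
Therefore $p(a_{\rm out})-p(a_{\rm in})=(s-3)d_k\ge\frac{13}{24}\cdot\frac H{30}\cdot H^{-5/s}\ge P$. $\square$

### B.2 Proof of Lemma 4.2

The dimension is at most $64H^2q^{5H+1}\lambda^H=(qs)^{O(H)}$. Cells grow by a factor of at least $\lambda$ along each edge, so
$$\|A\|_\infty\le qC_0,\qquad\|A\|_1\le qC_0/\lambda.$$
Hence $\|A\|_2\le1/6$, which gives the bound on the eigenvalues.

Let $E$ be the matrix whose column $a$ is the indicator vector of $V_a^*$. Let $R$ be the matrix whose row $a$ averages over $V_a^*$. By (1), for $v\in V_a$ and an edge $e=(a,a')$,
$$(AE)_{v,a'}=T_{aa'}\,\xi_{a,e,0}(v),$$
and the other entries of $AE$ vanish. So $\|AE\|_\infty\le C_0$. The row of $AE$ at a vertex of $V_a^*$ is row $a$ of $T$, and thus $RAE=T$.

Suppose $e$ enters $a$ and $e'$ leaves it. On every group, $\sum_v\chi_e(v)\chi_{e'}(v)=0$. Only the core contributes to the inner product below:
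$$\xi_{a,e,j}^\top\,\xi_{a,e',j'}=|V_a^*|\,\mathbf1[j=j'=0]=\xi_{a,e,j}^\top\,ER\,\xi_{a,e',j'}.$$
It follows that $A^2=AERA$. By induction, $A^{i+2}=AE\,T^iRA$ for all $i\ge0$. Since $A$ and $T$ are nilpotent,
$$(I-A)^{-1}=I+A+AE\,G\,RA,\qquad\|(I-A)^{-1}\|_\infty\le2C_0^3qs.$$

Let $z^0=(I-A)^{-1}f$. Since $f=Ee_{a_{\rm out}}$ and $I+GT=G$, we have $z^0=f+AEGe_{a_{\rm out}}$. By Lemma 4.1(2), $\|z^0\|_\infty\le1+C_0$ and $z_u^0=(TG)(a_{\rm in},a_{\rm out})=1$.

Finally, $S=(I-A)(I-N)$ with $N=(I-A)^{-1}A^\top$, and
$$\|N\|_\infty\le2C_0^4q^2s/\lambda=1/(8C_0).$$
Hence $\|S^{-1}\|_\infty\le4C_0^3qs$ and $\|S\|_\infty\le3qC_0$. Both bounds also hold after padding. Moreover $\|S^{-1}f-z^0\|_\infty\le2\|N\|_\infty\|z^0\|_\infty\le1/2$. $\square$

### B.3 Proof of Lemma 4.3

We compare the algorithm's exploration with the exploration of a forest, as is usual in property testing [GR02].

**A stronger oracle.** Tell the algorithm the type of every vertex it sees, treating the padding as one more type. List lengths, absolute weights, diagonal entries and $b^0$ depend only on types. So each query can be simulated by at most two *steps* of the following kinds:

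- name a label not seen before;
- read an unread position in a list of a seen vertex, and learn the label and the matrix entry there.

For a random walk query, the algorithm picks the list and the position with its own coins. There are $r\le q^P/5$ steps in total.

**The ideal process.** We grow a forest, each of whose points has a hidden vertex. Initially there is a single root, with hidden vertex $u$.

- A step of the first kind adds a root, whose hidden vertex is uniform in $[n]$.
- A step of the second kind adds a child, whose hidden vertex is uniform in the relevant opposite part.

Each point gets an independent uniform sign. It also gets an unused label, which is uniformly random unless the algorithm named it. The reported entry is the entry of $S$ between the two hidden vertices, times the two signs.

A *repeat* occurs when a new hidden vertex equals an earlier one. This has total probability at most $r^2/m$. Given a common history without repeats, each unseen vertex is at least as likely to come next in the real process as in the ideal one. Its label and sign then have the same law in both. So the two processes can be coupled to agree until the first repeat.

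In the ideal process the reported signs are independent and uniform, whatever the hidden vertices are. The transcript therefore reveals only types. Condition on the transcript and on the algorithm's coins. The forest is now fixed. Each additional root is uniform in its cell, and each child is still uniform in the part opposite to its parent's.

**Entering the marked set.** A *slip* occurs when an additional root is marked, or when a child drawn from a part with $j\ne0$ is marked. Slips have total probability at most $13r/m$.

**Following the planted circuit.** Fix a point $y$ of type $a_{\rm out}$. Suppose its hidden vertex is in the core and no slip occurs. Then $y$ is marked, so it was drawn from a part $0$. Its parent lies in the opposite part $0$, so the parent is marked too. Continuing upwards, we find that $y$ descends from $u$, and that every draw on the path from $u$ to $y$ was made from a part $0$.

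Split this path into maximal runs that use a single circuit edge. The last point of each run is in a core: either it is $y$, or it lies in part $0$ for two different edges. Consider a run along $e=(a,a')$, and condition on all draws of the path before the last draw of this run. By (1), there are two cases.

- If the run ends at $a'$, it ends in the core with probability at most $q^{-1}$. It changes $p$ by $0$ or by $\partial_ep\le1$.
- If the run ends at $a$, the probability is at most $q^{-1-\partial_eh}$. It changes $p$ by $0$ or by $-\partial_ep\le1+\partial_eh$.

In both cases the probability is at most $q^{-g}$, where $g$ is the change of $p$ over the run. These changes sum to $p(a_{\rm out})-p(a_{\rm in})\ge P$. So the probability that $y$ is in the core and no slip occurs is at most $q^{-P}$.

By a union bound, the algorithm sees $V^*_{a_{\rm out}}$ with probability at most
$$\frac{r^2+13r}m+r\,q^{-P}\le2^{-H}+\frac15<\frac13,$$
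where we used $m=q^{2H}$ and $P\le H/60$. $\square$

**Remark B.1 (Entry queries).** Theorem 1.5 remains true if the oracle also reports $S_{vv'}$ for any requested pair.

Take a prime $\rho\in[m,2m]$. Consider the $\rho$-regular graph on $\mathbb F_\rho^2$ in which $y\sim y'$ when $y_2+y_2'=y_1y_1'$. Let $W$ be its random walk matrix, and let $J$ be the uniform averaging matrix. Two elements with $y_1\ne y_1'$ have exactly one common neighbor. Hence $\|W^2-J\|_\infty\le2/\rho$, and $\|W^i-J\|_\infty\le(2/\rho)^{\lfloor i/2\rfloor}$ for $i\ge2$.

Replace $A$ by $A\otimes W$ and $f$ by $f\otimes\mathbf1$. The solution becomes $(S^{-1}f)\otimes\mathbf1$, and
$$(I-A\otimes W)^{-1}=(I-A)^{-1}\otimes J+\sum_{i\ge0}A^i\otimes(W^i-J).$$
The sum has norm at most $3(1+qC_0)$, because $\rho\ge q^{64}\ge4q^2C_0^2$. So the proof of Lemma 4.2 goes through with a larger $C_1$.

Give $u$ a uniformly random component in $\mathbb F_\rho^2$. In the ideal process, these components follow a stationary random walk along the forest. Two points that are not adjacent in the forest thus have adjacent components with probability at most $2/\rho$. Outside an event of probability $2r^2/m$, the only non-zero off-diagonal entries between seen vertices are those already reported. Entry queries can then be answered from the transcript, and Lemma 4.3 still holds.
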